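# A Cubic Law for Recognizing Many Interleaved Plans in Random Totally Ordered Libraries

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic plan recognizer typically reports a goal once its probability exceeds a threshold. We ask how long an agent must be watched before this can happen. We consider libraries of $m$ goals, each a long totally ordered sequence of steps, where every step has $c$ alternatives drawn at random from $q$ actions. The agent uniformly interleaves plans for $k$ distinct random goals. For fixed $c\ge2$ and $\eta>0$, large $k$, $q\le k^{1-\eta}$ and $m\ge k^2$, we prove that $\Theta(k^3\ln m/q^2)$ observations are necessary and sufficient to recognize the goals. For $c=1$, the same holds up to a factor polylogarithmic in $k$. The main result is the lower bound, which applies even to exact inference over all joint hypotheses. The upper bound is attained by examining each goal separately.

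## 1 Introduction

An observer often has to make sense of several activities that proceed at once and use the same actions. Plan-library approaches model this with a pending set, from which the observed agent repeatedly draws an enabled action [Goldman *et al.*, 1999]. Weighted model counting then obtains goal probabilities by enumerating the joint explanations of what has been observed [Geib and Goldman, 2009].

Much attention has gone to the cost of this enumeration. Geib [2004] relates the number of explanations to features of the library, and Mirsky and Gal [2016] postpone their construction. The DOPLAR algorithm of Kabanza *et al.* [2013] maintains bounds on goal probabilities and stops when they clear a threshold. It is evaluated on AND-OR libraries whose leaves are random actions.

However, no amount of computation helps until the observations have moved the probabilities themselves. How many observations does that take in a random library, and how many does joint reasoning save? Goal recognition design [Keren *et al.*, 2014] asks how long a single plan can remain ambiguous in the worst case. Work on deinterleaving [Batu *et al.*, 2004; Seroussi *et al.*, 2012] estimates Markov sources from their mixture. To our knowledge, the dependence of recognition time on the number of interleaved plans has not been determined.

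We determine it for totally ordered random libraries, when there are many more concurrent plans than actions. Under the assumptions in the abstract, the answer is of order $k^3\ln m/q^2$, with a polylogarithmic gap when steps have no alternatives. A dynamic program that treats all other plans as noise attains this order. Thus, for fixed $c\ge2$, joint reasoning saves at most a constant factor in observations.

The closest results concern the deletion channel. For $q=2$ and $c=1$, testing one goal in isolation amounts to detecting a planted subsequence of density $1/k$. Pernice *et al.* [2024] bound the corresponding information rate from above, and Jeong and Pernice [2026] prove that it is positive. A later preprint obtains its cubic order [arXiv:2612.17815, 2026]. We therefore claim no novelty for the exponent of the isolated test.

Those results do not limit a recognizer that knows the whole library. The plans are independent, so the observations carry *at least* as much information about them jointly as the sum of what they carry separately. Our contribution is an upper bound on this joint information. For one planted subsequence, the second moment counts the places where two alignments coincide. Here it counts cycles passing through arbitrarily many plans, and these must be controlled.

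We first describe the libraries and the goal-by-goal recognizer. We then reduce the lower bound to counting cycles, and bound their number. Finally, we compare random libraries with libraries designed for recognition.

## 2 Random Plan Libraries

### 2.1 Syntax

**Definition 1.** *A random library $L$ has $q\ge2$ actions and $m$ intendable goals. Each intendable goal $g$ has one totally ordered rule $g\to g_1\cdots g_\ell$. Each step $g_i$ has a list of $c\ge1$ rules $g_i\to a$. The actions in all these rules are independent and uniform.*

This simplifies the benchmark of Kabanza *et al.* [2013], which has OR-choice 2 but also has deeper rules and partial orders.

### 2.2 Interpretation

The agent adopts a uniformly random sequence $G=(G_1,\dots,G_k)$ of distinct goals, where $2\le k<m$. It chooses a rule for each step uniformly and independently. At each time $t$, it chooses a uniform index $S_t\in\{1,\dots,k\}$ and executes the next step of that plan. We call $S$ the *schedule*. This is the default model of Kabanza *et al.* with equal goal priors, conditioned on there being $k$ goals, all different.

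The observer knows $L$ and $k$, and sees the first $n$ actions $\sigma=\sigma_1\cdots\sigma_n$. We assume $\ell\ge n$, so that no plan runs out. Probabilities of success include the choice of $L$.

Let $P(g\mid\sigma)$ be the posterior probability that $g$ is pursued, given the library. Its prior is $k/m$. We measure progress by the average logarithmic gain of the pursued goals,

$$\Gamma_n=\mathbb E\Big[\frac1k\sum_{j=1}^k\ln\frac{P(G_j\mid\sigma)}{k/m}\Big]=I(G_1;\sigma\mid L),$$

where $I$ denotes mutual information. The equality holds because, by symmetry, the posterior probability of $G_1=g$ is $P(g\mid\sigma)/k$.

**Lemma 1.** *For any fixed or random library, $\Gamma_n\le1+I(G;\sigma\mid L)/k$. A recognizer that lists at most $s<m$ goals includes, in expectation, at most a fraction $(\Gamma_n+\ln2)/\ln(m/s)$ of the pursued goals.*

For the first claim, the entropy of $G$ is $\ln(m(m-1)\cdots(m-k+1))\ge k\ln m-k$, while $H(G\mid\sigma,L)\le kH(G_1\mid\sigma,L)$. For the second, let $p$ be the probability that $G_1$ is listed. An independent uniform goal is listed with probability at most $s/m$. Data processing gives $\Gamma_n\ge p\ln(m/s)-\ln2$. ∎

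This covers threshold rules, since at most $k/\theta$ goals have posterior at least $\theta$. From now on, $C$ and the constants implicit in $O(\cdot)$ are absolute unless stated otherwise.

## 3 Basic Goal-by-Goal Recognizer

Fix a goal $g$, and let $p_i(a)$ be the fraction of the rules for $g_i$ that produce $a$. Starting from $Z_0(0)=1$, with all other boundary values zero, compute

$$Z_t(i)=\Big(1-\frac1k\Big)Z_{t-1}(i)+\frac qk\,p_i(\sigma_t)\,Z_{t-1}(i-1).$$

Report $g$ if $\sum_iZ_n(i)\ge1$. This takes $O(n^2)$ arithmetic operations per goal.

**Theorem 1.** *Let $\kappa=(q-1)/c$ and $J=\lfloor n/(Ck\lceil k/\kappa\rceil^2)\rfloor$, for a suitable constant $C$. In a random library, each goal is misclassified with probability at most $3e^{-J}$. In particular, if $q\le k$, then $O(c^2k^3\ln m/q^2)$ observations identify the set of pursued goals with probability at least $1-1/m$.*

Average over the rules of the other goals. Their actions then become independent and uniform, so $\sum_iZ_n(i)$ is the likelihood ratio between "$g$ is pursued" and "$g$ is not pursued". Our test therefore minimizes the sum of the two error probabilities among tests that use only $\sigma$ and the rules of $g$. It suffices to exhibit one such test with sum at most $3e^{-J}$. We use coarse graining, as for directed polymers [Lacoin, 2010] and in the block alignments of Jeong and Pernice [2026].

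**An auxiliary test.** Put

$$\delta=10^{-4},\quad r=108\cdot10^{10}\lceil k/\kappa\rceil,\quad M=r^2,\quad w=100r,\quad Q=3kMw\kappa.$$

Then $w\le M/12$ and $36Q/(\kappa M)^2\le\delta^2$. Divide time into $J=\lfloor n/(kM)\rfloor$ epochs of length $kM$, numbered from zero.

Let $\psi_i=qp_i-1$. For an epoch, an integer offset $z$, and a time $t$ in the middle half of the epoch, let $h_t$ be the sum of the $\psi_i$ with $|i-t/k-zw|\le2w$. There are at most $Q/\kappa$ pairs $(t,i)$ involved. The epoch *fires at $z$* if

$$\sum_th_t(\sigma_t)\ge\frac{\kappa M}6\qquad\text{and}\qquad\sum_t\frac1q\sum_ah_t(a)^2\le\frac Q\delta.\tag{1}$$

The test accepts if at least half the epochs fire along some sequence of offsets with $z_0=0$ and $\sum_p|z_{p+1}-z_p|\le2J$. There are at most $2^J\binom{3J}J\le16^J$ such sequences.

**The goal is not pursued.** Given the rules of $g$, the observations are independent and uniform. The first sum in (1) has mean zero, and the second sum is its variance. Along a fixed sequence of offsets, epochs fire independently, each with probability at most $\delta$ by Chebyshev's inequality. The test accepts with probability at most $16^J2^J\delta^{J/2}\le e^{-J}$.

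**The goal is pursued.** Let $R(t)$ count the steps of $g$ executed by time $t$, and take $z_p=\lfloor(R(pkM)-pM)/w\rfloor$. The centred increments $D_p$ of $R$ over the epochs are independent. The binomial moment generating function gives $\mathbb Ee^{|D_p|/r}\le2e$. Since $|z_{p+1}-z_p|\le1+|D_p|/w$, these offsets are inadmissible with probability at most $(2e^{-99})^J\le e^{-J}$.

Call epoch $p$ *regular* if $|R(pkM+s)-R(pkM)-s/k|\le w$ for all $s\le kM$. These events are independent, and each fails with probability at most $M/w^2=\delta$ by Kolmogorov's inequality.

In a regular epoch, all steps used in (1) are executed within that epoch. Given the schedule, regular epochs therefore fire independently. Moreover, at least $M/2-2w\ge M/3$ of the pairs $(t,i)$ are such that $g_i$ is executed at time $t$.

For such a pair, $\psi_i(\sigma_t)$ has mean $\kappa$ and variance at most $\kappa$. For any other pair, it depends on two independent steps, has mean zero given either one, and has variance $\kappa$. Two terms are thus uncorrelated unless they depend on the same set of steps, and each set supports at most two terms.

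The first sum in (1) consequently has mean at least $\kappa M/3$ and variance at most $2Q$. The second has mean at most $Q$. A regular epoch fails to fire with probability at most $2\delta^2+\delta\le2\delta$. Hence any $s$ specified epochs all fail with probability at most $(3\delta)^s$. More than half fail with probability at most $2^J(3\delta)^{J/2}\le e^{-J}$.

The three errors sum to at most $3e^{-J}$. A union bound over the goals gives the last claim. ∎

## 4 Bounding Goal Probabilities by Counting Cycles

We now allow the observer unlimited computation. Let $X$ consist of the rules of $G_1,\dots,G_k$, with plans extended indefinitely, and put $I_n=I(X;\sigma_1\cdots\sigma_n)$. The observations depend on $(G,L)$ only through $X$, so $I(G;\sigma\mid L)\le I_n$.

Given the execution up to any time, the unexecuted part of $X$ is a fresh copy of $X$. Later observations depend only on this part and on fresh choices. The chain rule therefore gives $I_{n+n'}\le I_n+I_{n'}$. By Lemma 1, for every $N$,

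$$\Gamma_n\le1+\lceil n/N\rceil\,I_N/k.\tag{2}$$

Our task is to show that $I_N=O(k)$ for $N$ as large as possible.

Consider two executions $\sigma,\sigma'$ of length $N$ that share $X$, with independent schedules $S,S'$ and independent rule choices. A *cell* $x=(j,i)$ is step $i$ of plan $j$. Let $t(x)$ and $t'(x)$ be its two execution times, when these are at most $N$. A cell is *linked* if both executions choose the same rule for it. Cells are linked independently with probability $1/c$.

A *cycle* is a cyclic sequence of distinct linked cells $x_1,\dots,x_s$, with $s\ge1$, such that $t(x_l)=t'(x_{l+1})$ for all $l$ modulo $s$. Let $\mathrm{cyc}$ be the number of cycles.

**Lemma 2.** *For every nonempty set $\mathcal T$ of schedules of length $N$,*

$$I_N\le P(S\notin\mathcal T)\,N\ln q+\ln\mathbb E\big[q^{\mathrm{cyc}}\mid S,S'\in\mathcal T\big].$$

Since $S$ is independent of $X$, revealing whether $S\in\mathcal T$ can only increase the information. The case $S\notin\mathcal T$ gives the first term. Given $S\in\mathcal T$, the string $\sigma$ is still uniform. Jensen's inequality then bounds the information by $\ln(q^NP(\sigma=\sigma'\mid S,S'\in\mathcal T))$.

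Fix the schedules and rule choices. Form a graph on the rules, with an edge for each time joining the two rules used at that time. We have $\sigma=\sigma'$ exactly when the random actions are constant on each component. Each component is a path or corresponds to a cycle. A path with $s$ edges contributes probability $q^{-s}$, and a cycle contributes $q^{1-s}$. The product is $q^{\mathrm{cyc}-N}$. ∎

Weights exponential in the number of cycles also occur in the permutation representation of the Heisenberg ferromagnet [Tóth, 1993].

## 5 Controlling the Number of Cycles

Throughout this section, fix $\eta\in(0,1)$, assume $q\le k^{1-\eta}$, and take $k$ large in terms of $\eta$. Write $\Lambda=\ln k$. We cut time into $V$ blocks of length $B$, so that $N=VB$, where

$$k^\eta\le V\le k^2,\qquad B=\lfloor k/20\rfloor\ \text{ if }c\ge2,\qquad B=\lfloor k/\Lambda^4\rfloor\ \text{ if }c=1.$$

We first average over the order of $S'$ inside the blocks. This bounds the contribution of all cycles by two statistics of a $V\times V$ matrix. We then average these statistics over $S$.

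### 5.1 Typical Schedules

Let $\mu_{jv}$ count the selections of plan $j$ in block $v$. A schedule is *typical* if, for all $j$ and $v$,

$$\mu_{jv}\le\Lambda,\qquad\sum_j\mu_{jv}(\mu_{jv}-1)\le\frac{2B^2}k,\qquad\sum_v\mu_{jv}^{10}\le C_0V.\tag{3}$$

For a suitable constant $C_0$, a schedule is atypical with probability smaller than any power of $1/k$. This follows from three estimates and a union bound.

- We have $P(\mu_{jv}>\Lambda)\le1/\lceil\Lambda\rceil!$.
- The second expression adds, for each time in the block, twice the number of earlier selections of the same plan in that block. The conditional means sum to at most $B^2/k$. After truncating each term at $2\Lambda$, Azuma's inequality bounds the failure probability by $\exp(-B^3/(2k^2\Lambda^2))$.
- The terms of the third expression are independent and have bounded means. After truncating them at $\Lambda^{10}$, Hoeffding's inequality gives $\exp(-2V/\Lambda^{20})$.

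From now on, $\mu$ denotes the counts of a typical $S'$. They determine the block $v(x)$ in which $S'$ executes each cell $x$. We call $x$ a cell *of* that block. If $x$ belongs to plan $j$, its weight is $\mu(x)=\mu_{j,v(x)}$. Define

$$A_{vu}=\sum_{x:\ v(x)=v,\ t(x)\in\text{block }u}\mu(x).$$

We write $\|\cdot\|$ for the Frobenius norm.

Given $S$ and $\mu$, the blocks of $S'$ are independent uniform arrangements. We use two consequences.

**(a)** Prescribe distinct times for $s$ cells of a block. The probability that $S'$ selects the right plan at each of these times is at most

$$\frac{\prod_x\mu(x)}{B(B-1)\cdots(B-s+1)}.$$

**(b)** Whatever has been revealed about other blocks, the number $z$ of cycles completed by revealing a block satisfies $\mathbb Eq^z\le e^{2q\Lambda^2}$.

To verify (b), reveal the times of the block in order. For a cell $x$ not yet placed by $S'$, go to time $t(x)$. If that time has been revealed, take the cell $y$ placed there and continue from $t(y)$. Let $f(x)$ be the first unrevealed time reached, if there is one. The map $f$ is a partial injection.

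Revealing time $t$ completes a cycle only if the cell placed there is $f^{-1}(t)$. With $b$ times left in the block, this has probability at most $\Lambda/b$. Thus $\mathbb Eq^z\le\prod_{b\le B}(1+q\Lambda/b)\le e^{2q\Lambda^2}$.

### 5.2 Steps with Alternatives

**Lemma 3.** *If $c\ge2$ and $\mu$ is typical, then*

$$\mathbb E[q^{\mathrm{cyc}}\mid S,\mu]\le2\exp\big(2q\operatorname{tr}A/B+12q\|A\|^2/B^2\big).$$

Call a block *heavy* if its linked cells have total weight above $0.6B$, and *light* otherwise. By (3), this weight has mean at most $0.55B$. Blocks are heavy independently, each with probability at most $\exp(-B/(200\Lambda^2))$ by Hoeffding's inequality.

Fix the links, and let $z_0$ count the cycles lying entirely in light blocks. A *candidate* is a cyclic sequence of distinct linked cells of light blocks such that $t(x_l)$ lies in block $v(x_{l+1})$. A family of disjoint candidates prescribes $s\le0.6B$ times in any block. For such $s$, we have $B(B-1)\cdots(B-s+1)\ge(2B/3)^s$, because

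$$\frac1{0.6}\int_0^{0.6}\ln(1-y)\,dy>\ln\frac23.$$

By (a), the family occurs with probability at most $\prod_x3\mu(x)/(2B)$.

Let $H$ be $3A/(2B)$, retaining only the contributions of linked cells of light blocks. Expanding $q^{z_0}=(1+(q-1))^{z_0}$ over families gives

$$\mathbb Eq^{z_0}\le\prod_{\text{candidates}}\Big(1+(q-1)\prod_x\frac{3\mu(x)}{2B}\Big)\le\exp\Big(q\sum_{s\ge1}\frac{\operatorname{tr}H^s}s\Big).$$

The row sums of $H$ are at most $0.9$, so its eigenvalues have modulus at most $0.9$. By Schur's inequality, their squared moduli sum to at most $\|H\|^2$. The last series is therefore at most $\operatorname{tr}H+5\|H\|^2$. This gives the exponential in the lemma, for every choice of links.

Now reveal the heavy blocks. By (b), averaging over the links adds a factor of at most

$$\big(1+\exp(2q\Lambda^2-B/(200\Lambda^2))\big)^V\le2.\qquad∎$$

### 5.3 Steps without Alternatives

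When $c=1$, every cell is linked and the preceding series need not converge. We instead eliminate the blocks one at a time, in the spirit of randomized Gaussian elimination on Eulerian graphs [Cohen *et al.*, 2018].

**Lemma 4.** *If $c=1$ and $\mu$ is typical, then*

$$\ln\mathbb E[q^{\mathrm{cyc}}\mid S,\mu]\le C\big(q\Lambda\operatorname{tr}A/B+q\Lambda^6\|A\|^2/B^2+q^2\Lambda^{14}V/B\big).$$

Suppose that $r$ blocks remain unrevealed. For two such blocks, let $BK_{vu}$ count the cells of $v$ that $f$ sends into $u$. Define $E$ in the same way, counting each cell with weight $\mu(x)-1$. Put $F=\|K\|^2$.

The row and column sums of $K$ are at most 1, so its operator norm is at most 1. By (3), the row sums of $E$ are at most $\Lambda^{-3}$ and its column sums are at most $\Lambda$. Its operator norm is therefore at most $1/\Lambda$.

We prove by induction on $r$ that the number $z_*$ of cycles still to be completed satisfies

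$$\ln\mathbb Eq^{z_*}\le q(\alpha\operatorname{tr}K+\beta_rF)+rC_2q^2\Lambda^{14}/B,\tag{4}$$

where $C_1,C_2$ are large constants and

$$\alpha=C_1\Lambda,\qquad\beta_0=6\Lambda^6,\qquad\beta_r=\beta_{r-1}\Big(1+\frac{C_1}{\Lambda r}\Big)+\frac{C_1^2\Lambda^2}r.$$

Since $r\le k^2$, we have $\beta_r=O(\Lambda^6)$. Initially $K\le A/B$ entrywise, so (4) implies the lemma. If $r\le3\Lambda^4F$, which includes $r=0$, then (4) follows from (b). Assume otherwise.

**Choosing a block.** For a block $v$, put $\theta=K_{vv}$. Let $a$ and $b$ be its column and row in $K$, and let $d$ be its row in $E$, all without the diagonal entry. Let $K^\circ$ be $K$ with row and column $v$ deleted.

Summed over $v$, the quantities $|a|^2+|b|^2+\theta^2$ total at most $2F$. The quantities $a^\top K^\circ d$ total at most $\langle K,KE\rangle\le F/\Lambda$. We can therefore choose $v$ with

$$|a|^2+|b|^2+\theta^2+\Lambda\,a^\top K^\circ d\le3F/r<\Lambda^{-4}.\tag{5}$$

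Reveal this block. Write $K'=K^\circ+\Delta$ for the new matrix, and put $F'=\|K'\|^2$.

**The mean change.** Call a time of $v$ an *entry* if it is the image under $f$ of a cell of another block. Call a cell of $v$ a *loop* if its image lies in $v$, and an *exit* if its image lies in another block. The matrix $B\Delta$ counts entries that are routed to exits, possibly through loops.

There are $\theta B\le B/\Lambda^2$ loops. In one route, or in two disjoint routes, (a) therefore charges each cell at most $(1+2\Lambda^{-2})\mu(x)/B$. Summing over the possible sequences of loops gives a geometric series with ratio $O(1/\Lambda)$.

Hence a given entry reaches a given exit $x$ with probability at most $(1+O(1/\Lambda))\mu(x)/B$. Two distinct entries reach two given exits with probability $O(\Lambda^2/B^2)$. It follows that

$$\mathbb E\Delta\le(1+O(1/\Lambda))\,a(b+d)^\top\ \text{ entrywise},\qquad\mathbb E\|\Delta\|^2\le\frac1B+O(\Lambda^2)|a|^2|b|^2.$$

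Now $\|K^\circ\|^2\le F-|a|^2-|b|^2$, while $2a^\top K^\circ b\le|a|^2+|b|^2$. The leading terms cancel when we expand $F'$. Using (5) and $b+d\le\Lambda b$, we obtain

$$\mathbb EF'\le F\Big(1+\frac{C_1}{\Lambda r}\Big)+\frac1B,\qquad\mathbb E\operatorname{tr}K'\le\operatorname{tr}K-\theta+\frac{C_1\Lambda F}r.\tag{6}$$

**The fluctuations.** Put $\Phi=q(\alpha\operatorname{tr}K'+\beta_{r-1}F')$. Represent the block as a uniform permutation of $B$ tickets, of which $\mu_{jv}$ name plan $j$. Exchanging two tickets changes the cell executed at no more than $2\Lambda$ times. It therefore reroutes at most $2\Lambda$ entries.

As the elements of $K'$ lie in $[0,1]$, the exchange changes $\Phi$ by at most $D=O(q\Lambda^7/B)\le1$. Exposing the tickets in order and applying Hoeffding's lemma to the martingale differences gives

$$\ln\mathbb Ee^\Phi\le\mathbb E\Phi+BD^2.\tag{7}$$

**The completed cycles.** Let $z$ count the cycles completed in this block. Each corresponds to a cyclic sequence of loops. Expand $q^z$ over disjoint families as before. A family using $s$ loops requires prescribed plans at $s$ times, an event of probability at most $(2\Lambda/B)^s$.

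A uniform permutation can be turned into one conditioned on this event by at most $s$ exchanges. The conditioning therefore multiplies $\mathbb Ee^\Phi$ by at most $e^s$. There are at most $(\theta B)^s/s$ cyclic sequences of $s$ loops, so

$$\mathbb E[q^ze^\Phi]\le\exp\Big(q\sum_{s\ge1}\frac{(2e\Lambda\theta)^s}s\Big)\mathbb Ee^\Phi\le e^{C_1q\Lambda\theta}\,\mathbb Ee^\Phi.\tag{8}$$

Apply the induction hypothesis to the remaining blocks, and combine (6), (7) and (8). The term $C_1q\Lambda\theta$ cancels against $-q\alpha\theta$. The coefficient of $qF$ becomes $\beta_r$. The remainder $BD^2+q\beta_{r-1}/B$ is at most $C_2q^2\Lambda^{14}/B$. This proves (4). ∎

### 5.4 Averaging over the First Schedule

**Lemma 5.** *There is a constant $\gamma>0$ such that, for typical $\mu$, a uniform schedule $S$, and $0\le\lambda\le\gamma/\sqrt V$,*

$$\mathbb E\exp\big(\lambda\operatorname{tr}A+\lambda\|A\|^2/k\big)\le e^{Ck}.$$

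Generate $S$ by merging $k$ independent Poisson processes of rate 1. Let $\tau_x$ be the arrival time of cell $x$, and let $T_t$ be the $t$-th merged arrival. The sequence $(T_t)$ is independent of $S$.

Let $\mathcal C$ be the event that $|T_t-t/k|\le1$ for all $t\le N$. Suppose that the walk $T_t-t/k$ starts a stretch of $k^2$ steps in $[-\frac12,\frac12]$. By Donsker's theorem, with probability bounded away from zero it stays in $[-1,1]$ and ends in $[-\frac12,\frac12]$. Since $N\le k^3$, we get $P(\mathcal C)\ge e^{-Ck}$. By independence, it suffices to bound the expectation multiplied by the indicator of $\mathcal C$.

On $\mathcal C$, we have $\operatorname{tr}A\le\sum_jU_j$ and $\|A\|^2\le\sum_{j,j'}U_{jj'}$, where

$$U_j=\sum_{x\text{ in plan }j}\mu(x)\,\mathbf 1\{|\tau_x-v(x)B/k|\le2\},$$

$$U_{jj'}=\sum_{\substack{x\text{ in plan }j,\ y\text{ in plan }j'\\v(x)=v(y)}}\mu(x)\mu(y)\,\mathbf 1\{|\tau_x-\tau_y|\le3\}.$$

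These sums range over cells executed by $S'$. We now drop the indicator of $\mathcal C$, so that the processes are independent. By (3), $\sum_jU_{jj}\le C_0kV$, which contributes $O(\sqrt V)=O(k)$ to the exponent.

We claim that $\mathbb Ee^{4\lambda U}\le2$ for $U=U_j$, and for $U=U_{jj'}$ with $j\ne j'$. In the second case, condition on process $j'$. In both cases we can write $U=\sum_i\phi_i(\tau_{(j,i)})$, with at most $C_0V$ terms, where $0\le\phi_i\le b_i$ and $\int\phi_i\le6b_i$. For a cell of block $v$, we take $b_i=\mu_{jv}$ in the first case and $b_i=\mu_{jv}\mu_{j'v}^2$ in the second.

By (3), $\sum_ib_i^3\le2C_0V$. Hölder's inequality gives, for every $i_0\ge0$,

$$\sum_{i>i_0}\frac{6b_i}{\sqrt{i-i_0}}\le6(2C_0V)^{1/3}\Big(\sum_{s\le C_0V}s^{-3/4}\Big)^{2/3}\le C\sqrt V.\tag{9}$$

For small $\gamma$, we also have $4\lambda b_i\le1$, and hence $e^{4\lambda\phi_i}\le1+8\lambda\phi_i$.

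We finish the claim with the moment argument of Khas'minskii [1959]. A sum of $s$ unit exponentials has density at most $s^{-1/2}$. Expand the product and integrate the arrivals from last to first, using (9) each time. For small $\gamma$,

$$\mathbb Ee^{4\lambda U}\le\sum_{s\ge0}(8C\lambda\sqrt V)^s\le2.$$

Independence now gives $\mathbb E\exp(2\lambda\sum_jU_j)\le2^k$. The pairs $j<j'$ can be partitioned into $k$ matchings, and the variables $U_{jj'}$ within a matching are independent. Convexity gives

$$\mathbb E\exp\Big(\frac{4\lambda}k\sum_{j<j'}U_{jj'}\Big)\le2^{k/2}.$$

The Cauchy–Schwarz inequality completes the proof. ∎

### 5.5 The Number of Observations

**Theorem 2.** *Fix $\eta\in(0,1)$. For a random library with $2\le q\le k^{1-\eta}$ and $m>k\ge k_0(\eta)$,*

$$\Gamma_n\le C\Big(1+\frac{nq^2}{k^3}\Big)\ \text{ if }c\ge2,\qquad\Gamma_n\le C\Big(1+\frac{nq^2\ln^{32}k}{k^3}\Big)\ \text{ if }c=1.$$

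*Suppose also that $m\ge k^2$. A recognizer that lists at most $2k$ goals, and includes half of the pursued goals in expectation, needs $\Omega(k^3\ln m/q^2)$ observations if $c\ge2$. It needs $\Omega(k^3\ln m/(q^2\ln^{32}k))$ observations if $c=1$.*

For a small constant $\gamma'$, take $V=\lfloor\gamma'k^2/q^2\rfloor$ if $c\ge2$, and $V=\lfloor\gamma'k^2/(q^2\Lambda^{28})\rfloor$ if $c=1$. Both lie between $k^\eta$ and $k^2$.

With $\lambda=\gamma/\sqrt V$, Lemmas 3 and 4 give

$$\ln\mathbb E[q^{\mathrm{cyc}}\mid S,\mu]\le\lambda\operatorname{tr}A+\lambda\|A\|^2/k+O(k).$$

Lemma 5 bounds the expectation of $q^{\mathrm{cyc}}$ given $\mu$ by $e^{O(k)}$. Conditioning $S$ to be typical costs at most a factor of 2. Lemma 2, with $\mathcal T$ the typical schedules, now gives $I_N=O(k)$ for $N=VB$.

The bounds on $\Gamma_n$ follow from (2). The remaining claims follow from Lemma 1, since $\ln(m/(2k))\ge\frac12\ln m-\ln2$ and $m$ is large. ∎

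For fixed $c\ge2$, Theorems 1 and 2 match up to a constant factor.

By comparison, enumeration is very expensive in this regime. A complete hypothesis specifies which plan produced each observation, so it has probability at most $k^{-n}$. With probability at least $0.99$, the observed sequence has probability at least $q^{-n}/100$ given $L$. Certifying a goal probability of $1/2$ by adding up complete hypotheses, as DOPLAR's lower bound does, then takes at least $(k/q)^n/200$ of them.

## 6 Comparison with Designed Libraries

The cubic law depends on the library being random. For the best totally ordered libraries, the dependence on $k$ is quadratic.

**Theorem 3.** *Let the agent adopt $k$ distinct uniform goals and interleave their plans uniformly.*

*(i) For every totally ordered library with $q$ actions whose plans have at least $n$ actions, $\Gamma_n\le1+2n(q-1)/k^2$.*

*(ii) For $4\le q\le k<m$, there is such a library for which a list of at most $k$ goals includes, in expectation, 90% of the pursued goals after $O(k^2\ln m/q)$ observations.*

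Part (i) parallels the quadratic bound for fingerprinting codes [Boesten and Škorić, 2011], where all the sequences advance together. Fix a time $t$. Let $\hat p$ be the empirical distribution of the $k$ pending actions, and let $p=\mathbb E\hat p$.

The pending action of plan $j$ is a function of $G_j$, the indicators $\mathbf 1\{S_u=j\}$ for $u<t$, and private rule choices. For two different plans, the goals have maximal correlation $1/(m-1)$. Each pair of simultaneous indicators has maximal correlation $1/(k-1)$. For independent pairs, the maximal correlation of the two vectors is the largest of those of the pairs [Witsenhausen, 1975]. Consequently,

$$\operatorname{Var}\hat p(a)\le2p(a)(1-p(a))/k.$$

Given the agent's entire state, $\sigma_t$ has distribution $\hat p$. It therefore adds at most

$$\mathbb E\,\mathrm{KL}(\hat p\,\|\,p)\le\sum_{a:\,p(a)>0}\frac{\operatorname{Var}\hat p(a)}{p(a)}\le\frac{2(q-1)}k$$

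to the information about $G$. Summing over $t$ and applying Lemma 1 proves (i).

For (ii), we use random access as in ALOHA [Abramson, 1970]. Reserve a blank action, and form $h=\lfloor(q-1)/3\rfloor$ disjoint channels. Each channel has a start action and two digit actions. Put $s=1+\lceil\log_2m\rceil$, $D=\lceil40ks/h\rceil$ and $n=20k(D+s)$.

A goal has one rule for each channel and each delay $0\le d<D$. The rule executes $d$ blanks, then a burst consisting of the start action and the binary name of the goal, then $n$ blanks. The recognizer reads the name following each start action within its channel.

During one plan's burst, another plan executes a run of $s-1$ steps on average. This run meets that plan's own burst, on the same channel, with probability at most $2s/(hD)$. A burst is therefore disturbed with probability at most $1/20$. By Markov's inequality, it is unfinished at time $n$ with probability at most $1/20$. ∎

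For $m\ge k^2$ and large $k$, part (i) and Lemma 1 show that the order in (ii) is optimal. Where Theorem 2 also applies with fixed $c\ge2$, a random library costs a further factor of order $k/q$.

## 7 Conclusion

For totally ordered random libraries with fixed $c\ge2$, $q\le k^{1-\eta}$, $m\ge k^2$ and large $k$, recognizing $k$ interleaved plans takes $\Theta(k^3\ln m/q^2)$ observations. A goal-by-goal test attains this order, and no treatment of the joint hypothesis space improves on it.

For $c=1$, our bounds leave a factor of $\ln^{32}k$. The constants are not tuned for practical use, and we have not determined the dependence on $c$. Extending the analysis to partially ordered libraries with deeper rules remains open.
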